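\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ba}{\bar\alpha}

\title{A second law of model collapse:\\ the lifetime of learned structure in generative diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study diffusion models whose denoiser is a bottleneck auto-encoder with a skip connection, retrained generation after generation on their own samples. Architectural bias is known to make such models collapse. We show that they also collapse when the latent network is perfect, and we determine the rate. With $n$ samples in dimension $d$, each surviving latent direction costs at least $d/2n$ nats per generation, to leading order in $d/n$. This holds for every smooth latent distribution and every rotation-equivariant training algorithm, and an explicit algorithm attains it. The optimal lifetimes of the latent directions therefore add up to $(2n/d)\,\KL(\rho_0\|\mathcal N(0,I_d))$, where $\rho_0$ is the real distribution. Until the first direction is lost, all optimal algorithms generate the same sequence of latent densities, described by one matrix differential equation.
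\end{abstract}

\section*{Introduction}

A generative model trained on the output of its predecessor gradually loses the structure of the original data \cite{shumailov,alemohammad}. Cui, Pehlevan and Lu \cite{CPL} exhibited this in a solvable diffusion model that learns its features. Their denoiser is a two-layer auto-encoder trained by online SGD. It generates a density that is structured in the span of the weights and is white noise in all other directions. Since this form is reproduced under retraining, the analysis can be iterated. They follow two generations and trace the collapse to a bias of the architecture.

This leaves open whether a better latent network, a wider bottleneck or a better optimizer would remove the collapse, and if not, how long the structure can be made to last. Limiting equations for one training rule cannot answer this. One needs a bound that covers all rules and holds over a diverging number of generations, during which the latent distribution keeps changing.

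The answer turns out to be simple, because of a cancellation. Let $J$ be the Fisher information of the latent distribution. The error in the learned subspace is at least $(d/n)J^{-1}$. The information destroyed by a small error is $J/2$ times that error. Sharp features are easier to locate and more fragile, and in the product the distribution drops out.

\subsection*{Main contributions}

Write $\alpha=n/d$, and let $D_0$ be the relative entropy of the real data with respect to white noise.
\begin{itemize}
\item We prove a non-asymptotic matrix bound on how well any equivariant algorithm can learn the latent subspace (Theorem \ref{th:speed}). It yields an entropy budget: each live direction costs $1/2\alpha$ nats per generation, and only real data or overconfidence of the model can pay for it (Theorem \ref{th:budget}).
\item We construct a learner that attains this rate (Theorem \ref{th:attain}). The optimal total lifetime of the latent directions is thus $(2+o(1))\alpha D_0$ (Corollary \ref{cor:life}). For Gaussian mixtures with identity covariances, the learner runs in polynomial time.
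\item We characterize the densities generated by \emph{every} optimal learner (Theorem \ref{th:flow}). Retraining applies Gaussian noising to the latent distribution, at a speed given by its inverse Fisher matrix.
\end{itemize}

\subsection*{Related works}

\paragraph{Rates of model collapse--} Collapse times have been computed for maximum likelihood in discrete and Gaussian families \cite{suresh}. Other works treat high-dimensional regression \cite{dohmatob}, stability under mixing or accumulation of real data \cite{bertrand,barzilai}, and minimax rates for discrete distributions \cite{kanabar}. For diffusion models, Khelifa, Turner and Venkataramanan bound the accumulated drift in terms of a given score error \cite{khelifa1}. They also find the limit caused by early stopping, which smooths the data by a prescribed amount at each generation \cite{khelifa2}. The smoothing found here occurs with an exact sampler, and its rate is set by the statistics of feature learning. We know of no earlier sharp lifetime that is optimal over training algorithms and valid for general latent distributions.

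\paragraph{Learning a hidden subspace--} A single generation is a problem of projection pursuit \cite{huber} or non-Gaussian component analysis \cite{blanchard}. Its learning curves were computed by the replica method in \cite{reimann}. The cost of solving it with a denoising objective is studied in \cite{bardone,wang}. The last step of our learner is the Stein-identity update of \cite{hyv99,blanchard}. Theorem \ref{th:speed} is an equivariant Cram\'er--Rao bound, in the spirit of \cite{wahl}. It controls the mean of the \emph{inverse} error, which is what allows it to be summed over generations.

\paragraph{Entropy identities--} The decomposition of relative entropy along a projection is classical \cite{huber}. The link between calibration and the entropy of generated samples appears in \cite{braverman}. Appendix \ref{app:calc} uses the martingale representation of entropy and Fisher information from \cite{CHL,EM}.

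\section{Problem formulation}

Let $\gamma=\gamma_d=\mathcal N(0,I_d)$, and let $\xi$ denote an independent standard Gaussian vector. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. For a law $\rho=F\gamma$, set
\[
D(\rho)=\KL(\rho\|\gamma),\qquad J(\rho)=\E_\rho\big[\nabla\log F\,\nabla\log F^\top\big],\qquad
\kappa(\rho)=2\,\E_\rho\Big[\frac{|\nabla F|^4}{F^4}+\frac{|\nabla^2F|^2}{F^2}\Big].
\]
We call $\rho$ \emph{admissible} if $F>0$, $F$ has two weak derivatives in $L^1(\gamma)$, and $\kappa(\rho)<\infty$. The log-Sobolev inequality $D\le\frac12\tr J$ then shows that $D(\rho)$ is finite.

\paragraph{Target density--} For a matrix $W\in\R^{d\times m}$ with orthonormal columns (a \emph{frame}) and a law $\nu=f\gamma_m$, let
\[
\rho_{W,\nu}=f(W^\top x)\,\gamma_d(dx).
\]
This law equals $\nu$ on the span of $W$ and is white noise on its complement. The real data follow $\rho_0=\rho_{W_0,\nu_0}$, where $\nu_0$ is any admissible law on $\R^r$. Examples are finite mixtures of non-degenerate Gaussians, and arbitrary mixtures $\int\mathcal N(\mu,I_r)\,\pi(d\mu)$ with bounded centroids. We write $D_0=D(\rho_0)$. After removing directions in which $f$ is constant, we may assume $J(\nu_0)\succ0$.

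\paragraph{Architecture and sampling--} The noised data are $x_t=e^{-t}x_0+\sqrt{1-e^{-2t}}\,\xi$, and the denoiser is
\begin{equation}\label{eq:dae}
x\mapsto e^{-t}x+U\,h_t(U^\top x).
\end{equation}
Here $U$ is a frame with at most $k$ columns, the skip connection is the optimal one for white noise, and the latent network $h_t$ has any depth and width. The sampling dynamics decouple along the projector $P=UU^\top$. As in \cite{CPL}, the generated law therefore has the form $\rho_{U,\hat\nu}$.

For a fixed $U$ and a data law $\rho$, the population denoising loss is minimized when $e^{-t}y+h_t(y)=\E[U^\top x_0\mid U^\top x_t=y]$. This is the exact denoiser of the marginal law of $U^\top x_0$. An exact sampler then generates
\begin{equation}\label{eq:cal}
\rho^P:=\E_\gamma[F\mid Px]\,\gamma,\qquad\text{which satisfies}\qquad \KL(\rho\|\rho^P)=D(\rho)-D(\rho^P).
\end{equation}
We call such a model \emph{calibrated}. Calibration idealizes one-pass training, in which the latent network solves a problem of fixed dimension from a diverging number of fresh samples.

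\paragraph{Training--} A \emph{learner} is a possibly randomized map from $n$ samples $X$ to an orthogonal projector $P$ of rank at most $k$. We require it to be \emph{equivariant}: for each orthogonal matrix $O$, its output on $OX$ has the law of $OPO^\top$. This covers SGD from an isotropic initialization, with any number of passes, as well as spectral methods and Bayes estimators under the uniform prior. It also covers any algorithm at all, if the data are presented in a random basis. It excludes copying the previous model's weights. No limit is placed on computation, and the learner may know the current latent law.

\paragraph{Generations--} For $g\ge0$, a learner receives $n$ independent samples from $\rho_g$ and returns $P_{g+1}$. The learner may be chosen according to the past. The resulting model generates a law $\hat\rho_{g+1}=\hat F_{g+1}\gamma$, where $\hat F_{g+1}$ depends only on $P_{g+1}x$. The next training law is
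\[
\rho_{g+1}=(1-p_{g+1})\,\hat\rho_{g+1}+p_{g+1}\,\rho_0,
\]
where $p_g\in[0,1]$ is a prescribed fraction of real data and $p_0=1$. The \emph{overconfidence} of the model is
\[
e_{g+1}=\big[\E_{\hat\rho_{g+1}}\log\hat F_{g+1}-\E_{\rho_g}\log\hat F_{g+1}\big]_+ .
\]
It measures how much more likely the model finds its own samples than held-out data, relative to white noise. It vanishes for calibrated models. The \emph{closed loop} is the case where all models are calibrated and $p_g=0$ for $g\ge1$, so that $\rho_{g+1}=\rho_g^{P_{g+1}}$.

Let $N_\delta(\rho)$ be the number of eigenvalues of $J(\rho)$ that are at least $\delta$. We call it the number of \emph{live directions}, and put
\[
L_\delta=\sum_{g\ge0}N_\delta(\rho_g).
\]
In the closed loop each ordered eigenvalue decreases with $g$ (Appendix \ref{app:calc}). Hence $L_\delta$ is the sum of the lifetimes of the $r$ latent directions.

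\paragraph{High-dimensional limit--} We assume $d':=d-r-2k-1\ge2k$ and set
\[
\alpha=\frac nd,\qquad \ba=\frac{nd}{d'^{\,2}},\qquad \beta=\frac{2k}{d'}\le1 .
\]
Our upper bounds hold at finite $n$ and $d$. For fixed $r$ and any width $k=o(d)$, we have $\ba/\alpha\to1$ and $\beta\to0$.

\section{Precise characterization of the lifetime}

\subsection{Analysis of one generation}

If the data follow $\rho_{W,\nu}$, the learned subspace sees the latent variable through a Gaussian channel. With $Q=W^\top PW$, the signal-to-noise matrix of this channel is $Y=Q(I-Q)^{-1}$.

\begin{theorem}\label{th:speed}
(\textbf{Speed limit}) Let $\nu$ be an admissible law on $\R^m$ with $m\le r+k$. For every equivariant learner run on $n$ samples from $\rho_{W,\nu}$, we have $Q\prec I$ almost surely and
\[
\E\,Y\preceq\ba\,J(\nu)+\beta I .
\]
\end{theorem}

A lower bound on the mean error would leave room for a learner that is usually very accurate and occasionally fails completely. Theorem \ref{th:speed} shows that such a gamble gains nothing. Its proof is in Appendix \ref{app:speed}.

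\subsection{Analysis of the recursion}

\begin{theorem}\label{th:budget}
(\textbf{Entropy budget}) Suppose that $\rho_0$ and all the $\hat\rho_g$ are admissible with $\kappa(\cdot)\le\kappa$. For calibrated models this holds with $\kappa=\kappa(\rho_0)$. Let $0<\delta\le1$, and suppose that
\[
\varepsilon:=(\ba\delta^2)^{-1/3}\le\frac1{2+2\kappa}.
\]
Then, for all equivariant learners and conditionally on the past,
\begin{equation}\label{eq:second}
\E\big[D(\rho_g)-D(\rho_g^{P_{g+1}})\big]\ \ge\ \big(1-(1+2\kappa)\varepsilon\big)\,\frac{N_\delta(\rho_g)}{2\ba}.
\end{equation}
Consequently, for every horizon $G$,
\begin{equation}\label{eq:budget}
\E\sum_{g<G}N_\delta(\rho_g)\ \le\ \frac{2\ba}{1-(1+2\kappa)\varepsilon}\Big(D_0\sum_{g=0}^Gp_g+\sum_{g=1}^G\E\,e_g\Big).
\end{equation}
\end{theorem}

By \eqref{eq:cal}, the left side of \eqref{eq:second} is also the generalization error of the calibrated model. Whatever the model fails to learn is removed from the structure passed on to its successor. Inequality \eqref{eq:budget} needs no calibration. It applies to latent networks of any size, fitted in any way, as long as the laws they generate obey the bound on $\kappa$. The proof is in Appendix \ref{app:budget}.

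\subsection{Optimal lifetime}

The following learner uses only the samples. Its parameters are a finite set $\Theta$ of smooth compactly supported vector fields on $\R^r$, a fraction $\varphi\in(0,1)$ and a threshold $\eta>0$.
\begin{enumerate}
\item On the first $\lfloor\varphi n\rfloor$ samples, choose a frame $U\in\R^{d\times r}$ and a field $\theta\in\Theta$ that minimize the average of the score matching loss \cite{hyv05}
\[
\ell_\theta(y)=|\theta(y)|^2+2\operatorname{div}\theta(y)-2\,y\cdot\theta(y),\qquad y=U^\top x.
\]
\item On the remaining samples, compute the averages $\hat\Sigma$ of $\theta(y)\theta(y)^\top$ and $\hat Z$ of $x\,\theta(y)^\top-U\nabla\theta(y)$. The columns of $\nabla\theta$ are the gradients of the components of $\theta$.
\item Let the columns of $V$ be the orthonormal eigenvectors of $\hat\Sigma$ with eigenvalue at least $\eta$. Return the projector onto the span of $\hat ZV$.
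\end{enumerate}
Conjugating the procedure by a uniformly random rotation makes it equivariant, however ties are broken.

\begin{theorem}\label{th:attain}
(\textbf{Attainment}) Fix $\nu_0$ and $\zeta>0$. There exist $\Theta,\varphi,\eta$ and $\alpha_0$ with the following property. For every fixed $\alpha\ge\alpha_0$ and $\delta\le\eta/2$, the closed loop driven by this learner satisfies
\[
\mathbb P\big(L_\delta\ge(2D_0-\zeta)\,\alpha\big)\to1\qquad\text{as }d\to\infty .
\]
If $\nu_0=\int\mathcal N(\mu,I_r)\,\pi(d\mu)$ with bounded centroids, the search over $U$ in step 1 can be replaced by principal component analysis.
\end{theorem}

The proof is in Appendix \ref{app:attain}. Together, the last two theorems give the main result.

\begin{corollary}\label{cor:life}
(\textbf{Lifetime of the latent structure}) In the closed loop, for every fixed width $k\ge r$,
\[
\lim_{\delta\to0}\ \lim_{\alpha\to\infty}\ \lim_{d\to\infty}\ \sup_{\text{learners}}\ \frac{\E L_\delta}{\alpha}\ =\ 2\,\KL(\rho_0\|\gamma).
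\]
The two inner limits may be taken as upper or as lower limits.
\end{corollary}

The real distribution enters only through one number. The upper bound holds for all widths $k=o(d)$, so widening the bottleneck does not help.

\section{Evolution of the generated density over generations}

For $0\preceq K\preceq I_r$, let $\nu_K$ be the law of $K^{1/2}z+(I-K)^{1/2}\xi$, where $z\sim\nu_0$. In the closed loop, put $A_g=P_g\cdots P_1W_0$ and $K_g=A_g^\top A_g$, and choose a frame $W_g$ with $A_g=W_gK_g^{1/2}$. Then
\begin{equation}\label{eq:state}
\rho_g=\rho_{W_g,\nu_{K_g}}
\end{equation}
holds exactly (Appendix \ref{app:calc}). The generated density is thus determined, up to a rotation, by the $r\times r$ summary statistic $K_g$. Consider the differential equation
\begin{equation}\label{eq:flow}
\frac{dK}{ds}=-K^{1/2}J(\nu_K)^{-1}K^{1/2},\qquad K(0)=I_r .
\end{equation}
It has a unique maximal solution with $J(\nu_K)\succ0$, defined on an interval $[0,s_1)$. As $s\to s_1$, the smallest eigenvalue of $J(\nu_{K(s)})$ tends to zero.

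\begin{theorem}\label{th:flow}
(\textbf{Universal collapse dynamics}) Fix $\nu_0$. Consider a sequence of closed loops with $\alpha\to\infty$, $k/d\to0$, $\delta\to0$ and $\alpha\delta^2\to\infty$. Suppose that the learners are optimal, in the sense that $\E L_\delta/\alpha\to2D_0$. Then, in probability,
\begin{align}
\sup_{g\ge0}\Big|D(\rho_g)-D_0+\frac1{2\alpha}\sum_{g'<g}N_\delta(\rho_{g'})\Big|&\to0,\label{eq:linear}\\
\sup_{g\le s\alpha}\big\|K_g-K(g/\alpha)\big\|&\to0\qquad\text{for every }s<s_1.\label{eq:conv}
\end{align}
Along \eqref{eq:flow} one has $D(\nu_{K(s)})=D_0-rs/2$. Hence $s_1\le2D_0/r$, with equality when $r=1$.
\end{theorem}

Optimal sequences exist by Theorem \ref{th:attain} and a diagonal argument. The proof of Theorem \ref{th:flow} is in Appendix \ref{app:flow}. For $r=1$ it describes the whole collapse. At generation $s\alpha$, the latent law is the Ornstein--Uhlenbeck evolution of $\nu_0$, stopped when it has lost $s/2$ nats.

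\paragraph{Example 1 -- Gaussian mixture} Let $\nu_0$ be the law of $\mu+\xi$ with $\mu\sim\pi$. Then $\nu_K$ is the law of $K^{1/2}\mu+\xi$. The clusters keep their shapes and weights, while their centroids contract until the modes merge. The optimal total lifetime is, to leading order,
\[
\alpha\,\big(\E|\mu|^2-2\,I(\mu;\mu+\xi)\big),
\]
where $I$ is the mutual information. For two equally likely centroids $\pm a$, the bracket tends to $a^2-2\log2$ for large $a$ and behaves as $a^4/2$ for small $a$.

\paragraph{Example 2 -- Independent features} Let $\nu_0$ be a product of centered laws $\nu_1,\dots,\nu_r$ on $\R$. Then \eqref{eq:flow} is diagonal, and each factor loses relative entropy at rate $1/2$. The first feature disappears at $s_1=2\min_iD(\nu_i)$. It is the one that carries the least information, whatever its variance.

\section{Failure modes: extinction and the price of avoiding it}

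\paragraph{Complete extinction--} Theorem \ref{th:speed} gives little room for learning once $\|J\|$ falls below $1/\ba$. This level is reached in finite expected time at every sample ratio.

\begin{corollary}\label{cor:ext}
(\textbf{Extinction time}) In the closed loop, let $G_*$ be the first generation with $\|J(\rho_g)\|<1/\ba$. For all equivariant learners, $\E G_*\le3\ba\tr J(\rho_0)$. For fixed $\nu_0$, as $\alpha\to\infty$ with $k/d\to0$, one also has $\E G_*\le(2D_0+o(1))\,\alpha$.
\end{corollary}

\paragraph{Real data--} The expected number of real samples used is $n_{\rm real}=n\sum_gp_g$. For calibrated models, \eqref{eq:budget} bounds the total lifetime by $(2+o(1))D_0\,n_{\rm real}/d$, however these samples are scheduled. Keeping $r$ directions alive thus takes at least $(1-o(1))\,rd/2D_0$ real samples per generation on average, no matter how much synthetic data is added. The rate $2D_0/d$ per real sample cannot be improved: it is attained by restarting the learner of Theorem \ref{th:attain} on real data every $\lceil2D_0\alpha\rceil$ generations.

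\paragraph{Overconfidence--} The only other source in \eqref{eq:budget} is $e_g$. Without real data, a model can keep $r$ directions alive only by being overconfident by about $rd/2n$ nats per generation, or by letting $\kappa$ grow. This separates the present mechanism from collapse through shrinking variance \cite{shumailov,CPL}. A calibrated model never sharpens its data, and it ends at white noise.

\subsection*{Conclusions}

In bottleneck diffusion models, collapse survives the removal of all bias from the latent network. Its best possible rate is $d/2n$ nats per direction and per generation, and all learners that achieve this rate follow the same dynamics. The results have limits. The variance of the white-noise part is fixed, and the sampler is exact. The constant is shown to be attained only when $d\to\infty$ first and $n/d\to\infty$ second. The optimal learner is not known to be efficient for general targets. For $r>1$, the entropy law \eqref{eq:linear} holds at all times, but the density is characterized only until the first direction is lost.

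\appendix

\section{Information lost under projection}\label{app:calc}

Let $\nu=f\gamma_m$ be admissible with $\kappa(\nu)\le\kappa$. For $0\preceq K\preceq I$, write $X\sim\gamma_m$ as $X_K+X'$, with independent summands of laws $\mathcal N(0,K)$ and $\mathcal N(0,I-K)$. Define
\[
f_K=\E[f(X)\mid X_K],\quad v_K=\E[\nabla f(X)\mid X_K],\quad
\cD(K)=\E[f_K\log f_K],\quad \cJ(K)=\E\Big[\frac{v_Kv_K^\top}{f_K}\Big].
\]
Thus $\cD(I)=D(\nu)$ and $\cJ(I)=J(\nu)$.

Let $\rho=\rho_{W,\nu}$ and $Q=W^\top PW$. Under $\gamma_d$, the decomposition $W^\top x=W^\top Px+W^\top(I-P)x$ is of this type with $K=Q$. Hence
\begin{equation}\label{eq:proj}
D(\rho^P)=\cD(Q),\qquad J(\rho^P)=PW\cJ(Q)W^\top P .
\end{equation}
The maps $(F,v)\mapsto|v|^4/F^3$ and $(F,H)\mapsto|H|^2/F$ are jointly convex. So $\kappa(\cdot)$ is convex, and it does not increase under $\rho\mapsto\rho^P$.

\begin{lemma}\label{lem:calc}
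Let $0\preceq K'\preceq K\preceq I$, and put $\Delta=K-K'$ and $K_u=K'+u\Delta$.
\begin{enumerate}
\item[(i)] $\cD(K)-\cD(K')=\frac12\int_0^1\tr\big(\cJ(K_u)\Delta\big)\,du$.
\item[(ii)] $\cJ(K)-\cJ(K')$ is positive semidefinite, with trace at most $\kappa\|\Delta\|$.
\item[(iii)] If $K=I$, then $\tr(J(\nu)\Delta)-\frac\kappa2\|\Delta\|^2\le2\big(D(\nu)-\cD(I-\Delta)\big)\le\tr(J(\nu)\Delta)$.
\item[(iv)] $\cJ$ is Lipschitz on $\{0\preceq K\preceq I\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=X_{K'}+\Delta^{1/2}B_1+X''$ with independent summands, where $B$ is a Brownian motion. Let $F_u,v_u,H_u$ be the conditional expectations of $f(X),\nabla f(X),\nabla^2f(X)$ given $X_{K'}$ and $B_{[0,u]}$. Clark's formula, which is valid for functionals with one derivative in $L^1$ \cite{KOL}, gives
\[
dF=v^\top\Delta^{1/2}dB,\qquad dv=H\Delta^{1/2}dB .
\]
By It\^o's formula, $F\log F$ has drift $v^\top\Delta v/2F$. Likewise $vv^\top/F$ has drift $F\,h\Delta h$, where $h=H/F-vv^\top/F^2$. Both processes are bounded below, and by Jensen's inequality they are dominated by uniformly integrable martingales. We may therefore take expectations, which gives (i) and
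\[
\cJ(K)-\cJ(K')=\int_0^1\E[F_u\,h_u\Delta h_u]\,du .
\]
Jensen's inequality also gives $\E[F|h|^2]\le2\E[|H|^2/F+|v|^4/F^3]\le\kappa$. This proves (ii).

For (iii), use (i) together with $0\le\tr\big((J(\nu)-\cJ(K_u))\Delta\big)\le(1-u)\kappa\|\Delta\|^2$.

For (iv), take any $K_1,K_2$ and put $e=\|K_1-K_2\|$ and $c=1/(1+e)$. Apply (ii) along the chain $K_1\succeq cK_1\preceq c(K_1+eI)\succeq cK_2\preceq K_2$. This gives $\|\cJ(K_1)-\cJ(K_2)\|\le5\kappa e$.
\end{proof}

By \eqref{eq:proj} and (ii), $J(\rho^P)\preceq PJ(\rho)P$. So the ordered eigenvalues of $J$ decrease in the closed loop.

Now take $\nu=\nu_0$. For a matrix $A$ with $r$ columns and $\|A\|\le1$, put $F_A(x)=\E f(A^\top x+(I-A^\top A)^{1/2}\xi)$. Then $F_A\gamma$ is the law of $Az+(I-AA^\top)^{1/2}\xi$ with $z\sim\nu_0$, and $\E_\gamma[F_A\mid Px]=F_{PA}$. This proves \eqref{eq:state}. Moreover,
\begin{equation}\label{eq:FA}
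D(F_A\gamma)=\cD(A^\top A),\qquad J(F_A\gamma)=A\,\cJ(A^\top A)A^\top .
\end{equation}

\section{Proof of Theorem \ref{th:speed}}\label{app:speed}

We compute in two ways the response of a suitable statistic to a rotation of the data.

\subsection{The statistic}

Complete $W$ to an orthogonal matrix $(W,W_\perp)$, and let $w_j$, $1\le j\le d-m$, be the columns of $W_\perp$. Put $B=W_\perp^\top PW$ and $C=W_\perp^\top PW_\perp$. Since $P$ is a projector of rank at most $k$,
\[
B^\top B=Q(I-Q),\qquad \tr C+\tr Q\le k .
\]
Fix a unit vector $a\in\R^m$ and a number $\lambda>0$. Define
\[
R=((1+\lambda)I-Q)^{-1},\qquad T=BRa\in\R^{d-m},\qquad y=a^\top QRa .
\]
Since $(I-Q)R\preceq I$ and $(1+\lambda)R=I+QR$, we have
\begin{equation}\label{eq:three}
|T|^2\le y,\qquad \tr(BRB^\top)\le\tr Q,\qquad a^\top Ra\le1+y .
\end{equation}

\subsection{Rotating the output}

Let $O_s=\exp\big(s(w_ja^\top W^\top-Wa\,w_j^\top)\big)$, and replace $P$ by $O_sPO_s^\top$. Let $u_j$ be the $j$-th basis vector of $\R^{d-m}$. At $s=0$,
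\[
\dot B=u_ja^\top Q-Cu_ja^\top,\qquad \dot Q=-a\,u_j^\top B-B^\top u_ja^\top,\qquad \dot R=R\dot QR .
\]
The derivative of the $j$-th coordinate of $T$ is therefore
\[
\dot T_j=y-C_{jj}\,a^\top Ra-T_j^2-(BRB^\top)_{jj}\,a^\top Ra .
\]
Summing over $j$ and using \eqref{eq:three} gives
\begin{equation}\label{eq:div}
\sum_j\dot T_j\ \ge\ (d-m-1)\,y-k(1+y)\ \ge\ d'y-k .
\end{equation}

\subsection{Rotating the data}

By equivariance, $O_sPO_s^\top$ has the law of the learner's output on the rotated samples. With respect to $\gamma_d^{\otimes n}$, these have density $\prod_if(W^\top O_s^{-1}x_i)$. This density is differentiable in $L^1$ at $s=0$, with logarithmic derivative
\[
S_j=\sum_{i=1}^n\big(a\cdot\nabla\log f(W^\top x_i)\big)\,(w_j\cdot x_i).
\]
The variables $w_j\cdot x_i$ are standard Gaussian and independent of all the $W^\top x_i$. So $\E S_j^2=n\,a^\top J(\nu)a$.

For $\lambda>0$, both $T_j$ and its derivative are bounded. Hence $\E\dot T_j=\E[T_jS_j]$. Put $\bar y=\E y$. By \eqref{eq:div} and the Cauchy--Schwarz inequality,
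\[
d'\bar y-k\le\big(\bar y\;d\,n\,a^\top J(\nu)a\big)^{1/2}.
\]
If the left side is negative, then $\bar y\le\beta$. Otherwise, squaring gives $d'^{\,2}\bar y-2kd'\le dn\,a^\top J(\nu)a$. In both cases $\bar y\le\ba\,a^\top J(\nu)a+\beta$. Let $\lambda\downarrow0$ and use monotone convergence. Since $a$ was arbitrary, the theorem follows. \qed

\section{Proofs of Theorem \ref{th:budget} and Corollary \ref{cor:ext}}\label{app:budget}

\subsection{One generation}

Condition on the past. The law $\rho_g$ has the form $\rho_{W,\nu}$ with $m\le r+k$, and $\kappa(\nu)\le\kappa$ by convexity. Write $J=J(\nu)$ and $N=N_\delta(\rho_g)$. If $N=0$, then \eqref{eq:second} holds because $\cD$ is monotone. So assume $N\ge1$.

The error matrix $\Delta=I-Q=(I+Y)^{-1}$ need not be small, so we truncate it. Put
\[
t=\ba\delta\varepsilon=\frac1{\delta\varepsilon^2}\ge4,\qquad \Delta^+=\big(Y+(t-\beta)I\big)^{-1}.
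\]
Then $\Delta^+\preceq\Delta$ and $\|\Delta^+\|\le2/t$. The matrix inverse is operator convex and operator decreasing. So Theorem \ref{th:speed} gives
\[
\Omega:=\E\Delta^+-(\ba J+tI)^{-1}\succeq0 .
\]
Let $l=2(D(\nu)-\cD(I-\Delta))$ and $l^+=2(D(\nu)-\cD(I-\Delta^+))$. By Lemma \ref{lem:calc}(i), $l\ge l^+\ge0$. By Lemma \ref{lem:calc}(iii) and the identity $\ba/t^2=\varepsilon$,
\begin{equation}\label{eq:waste}
\E\,l^+\ \ge\ \tr(J\Omega)+\frac{N\delta}{\ba\delta+t}-\frac{2\kappa}{t^2}\ \ge\ \tr(J\Omega)+\big(1-(1+2\kappa)\varepsilon\big)\frac N{\ba}.
\end{equation}
Since $\tr(J\Omega)\ge0$, this proves \eqref{eq:second}.

\subsection{Summing over generations}

Write $P=P_{g+1}$. Since $\hat F_{g+1}$ depends only on $Px$,
\[
\E_{\rho_g}\log\hat F_{g+1}=D(\rho_g^P)-\KL(\rho_g^P\|\hat\rho_{g+1})\le D(\rho_g^P).
\]
Hence $D(\hat\rho_{g+1})\le D(\rho_g^P)+e_{g+1}$. By convexity of $D$,
\[
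D(\rho_{g+1})\le D(\rho_g)-\big[D(\rho_g)-D(\rho_g^P)\big]+e_{g+1}+p_{g+1}D_0 .
\]
Take expectations, sum over $g<G$, and use \eqref{eq:second} and $D(\rho_G)\ge0$. This gives \eqref{eq:budget}. \qed

\subsection{Extinction}

In the closed loop, \eqref{eq:proj} and Lemma \ref{lem:calc}(ii) give $\tr J(\rho_{g+1})\le\tr(JQ)=\tr J-\tr(J(I+Y)^{-1})$. By Theorem \ref{th:speed} and operator convexity, $\tr J$ therefore decreases in conditional expectation by at least $\tr(J(2I+\ba J)^{-1})$. This is at least $1/3\ba$ as long as $\|J\|\ge1/\ba$. Hence $\E G_*\le3\ba\tr J(\rho_0)$.

Now apply this bound from the first generation with $N_\delta=0$. That generation is at most $L_\delta$, and it has $\tr J\le r\delta$. So $\E G_*\le\E L_\delta+3\ba r\delta$. Take $\delta=\ba^{-1/4}$ and use \eqref{eq:budget}. \qed

\section{Proof of Theorem \ref{th:attain}}\label{app:attain}

Fix $\eta,\varphi$ and a number $0<\omega\le\eta/64$, all to be chosen at the end. Consider one generation, with data law $\rho=\rho_{W,\nu_K}$. Write $z=W^\top x$, let $\psi=\nabla\log(d\nu_K/d\gamma_r)$, and put $J=J(\nu_K)$. Throughout, $o(1)$ denotes a term that tends to zero in probability as $d\to\infty$ at fixed $\alpha$, uniformly in $W$ and $K$.

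\subsection{Step 1: a coarse fit}

Gaussian integration by parts shows that, for every frame $U$,
\begin{equation}\label{eq:sm}
\E_\rho|U\theta(U^\top x)-W\psi(z)|^2=\E_\rho\,\ell_\theta(U^\top x)+\tr J .
\end{equation}
Consider the laws $\nu^A=F_A\gamma_r$, where $A$ ranges over the compact set of $r\times r$ contractions. They include all the $\nu_K$. For each $A$, some smooth compactly supported $\theta$ is within squared $L^2(\nu^A)$-distance less than $\omega/4$ of $\nabla\log F_A$. This squared distance equals $\E_{\nu^A}\ell_\theta+\tr J(\nu^A)$. It is continuous in $A$, by \eqref{eq:FA} and Lemma \ref{lem:calc}(iv). By compactness, a finite set $\Theta$ contains such a field for every $A$.

Each $\ell_\theta$ is bounded and Lipschitz, say with constant $\Lambda$. Let $n_0=\lfloor\varphi n\rfloor$. For independent random signs, the vector contraction inequality \cite{maurer} states that
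\[
\E\sup_U\sum_{i\le n_0}\sigma_i\,\ell_\theta(U^\top x_i)\le\sqrt2\,\Lambda\;\E\sup_U\sum_{i\le n_0}\sum_{j\le r}\sigma_{ij}\,(U^\top x_i)_j .
\]
The right side is at most $\sqrt2\,\Lambda r(n_0\E|x|^2)^{1/2}$, and $\E|x|^2=d+O(1)$. Apply symmetrization and the bounded differences inequality. For $\alpha\ge\alpha_0(\Theta,\varphi,\omega)$, the empirical loss is then within $\omega/4$ of its mean, uniformly in $(U,\theta)$, with probability tending to one. Comparing the minimizer with $U=W$ and using \eqref{eq:sm}, we obtain
\begin{equation}\label{eq:pilot}
\E_\rho|U\theta(U^\top x)-W\psi(z)|^2\le\omega .
\end{equation}

In the mixture case, write $\rho=F_A\gamma_d$ with $A=WK^{1/2}$. Then $M:=\E xx^\top=I+ASA^\top$, where $S=\E\mu\mu^\top\succ0$. The samples are sub-Gaussian, so their empirical second moment satisfies $\|\hat M-M\|\le c(\varphi\alpha)^{-1/2}$ with probability tending to one \cite[Section 4.7]{vershynin}. Let $U$ consist of the top $r$ eigenvectors of $\hat M$. Since $M-I$ has rank at most $r$,
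\[
\lambda_{\min}(S)\,\|(I-UU^\top)A\|^2\le2\|\hat M-M\| .
\]
The law of $U^\top x$ is $\nu^{U^\top A}$. For the best $\theta\in\Theta$, the quantity \eqref{eq:sm} is thus at most $\omega/4+\tr J(\rho)-\tr J(\nu^{U^\top A})$. By \eqref{eq:FA} and Lemma \ref{lem:calc}(iv), this is at most $\omega/2$ for large $\alpha$. So \eqref{eq:pilot} again holds when $\theta$ minimizes the empirical loss at this $U$.

\subsection{Steps 2 and 3: the exact overlap}

Condition on a pair $(U,\theta)$ satisfying \eqref{eq:pilot}. Let $\alpha_1=(1-\varphi)\alpha$ and $\Sigma=\E_\rho\theta\theta^\top$, so that $\hat\Sigma=\Sigma+o(1)$. Gaussian integration by parts gives
\[
\E\hat Z=W\,\E_\rho[\psi\,\theta^\top].
\]
On the span of $W$ and $U$, which has dimension at most $2r$, $\hat Z$ equals its mean up to $o(1)$ by Chebyshev's inequality. On the orthogonal complement, the samples are standard Gaussian and independent of their projections on that span. Given these projections, the remaining part $\Xi$ of $\hat Z$ has independent rows of law $\mathcal N(0,\hat\Sigma/(n-n_0))$. Hence $\Xi^\top\Xi=\Sigma/\alpha_1+o(1)$.

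Put $H=\E_\rho[\psi\theta^\top]V$ and $\Sigma_V=V^\top\Sigma V\succeq(\eta-o(1))I$. Then $\hat ZV=WH+\Xi V+o(1)$. By the Woodbury identity,
\[
Q=H\big(H^\top H+\Sigma_V/\alpha_1\big)^{-1}H^\top+o(1)=I-(I+\alpha_1J_V)^{-1}+o(1),\qquad J_V:=H\Sigma_V^{-1}H^\top .
\]
Here $J_V$ is the second moment matrix of the $L^2(\rho)$-projection of $\psi$ onto the span of the components of $V^\top\theta$. So $E:=J-J_V\succeq0$ is the second moment matrix of the residual. Both matrices vanish on $\ker J$.

Let $k_+$ be the number of columns of $V$. Lemma \ref{lem:calc}(iii) gives
\begin{equation}\label{eq:up}
2\big(D(\rho)-D(\rho^P)\big)\le\tr\big(J(I+\alpha_1J_V)^{-1}\big)+o(1)\le\frac{k_+}{\alpha_1}+\tr\big(E(I+\alpha_1J_V)^{-1}\big)+o(1).
\end{equation}

\subsection{Counting generations}

Let $j_i$ and $\lambda_i$ be the decreasingly ordered eigenvalues of $J$ and $\hat\Sigma$, with $\lambda_{r+1}=0$. By \eqref{eq:pilot} and Weyl's inequality for singular values, $|\sqrt{j_i}-\sqrt{\lambda_i}|\le\sqrt\omega+o(1)$. Approximating $\psi$ by $W^\top UVV^\top\theta$ also gives
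\[
\|E\|^{1/2}\le\sqrt\omega+\sqrt{\lambda_{k_++1}}+o(1).
\]
Let $k_-$ be the rank of the projector that produced $\rho$, with $k_-=r$ at generation $0$. Then $j_i=0$ for $i>k_-$. For $i\le k_+$ we have $j_i\ge\frac{49}{64}\eta-o(1)$. Hence $k_+\le k_-$ and $N_\delta(\rho)\ge k_+$. There are two cases.
\begin{itemize}
\item If $k_+=k_-$, then $\lambda_{k_++1}\le\omega+o(1)$, so $\|E\|\le5\omega$. On the range of $J$ we then have $J_V\succeq\eta/2$. The trace on the right of \eqref{eq:up} is at most $10k_+\omega/(\eta\alpha_1)$.
\item If $k_+<k_-$, then $\|E\|\le2\eta$, and that trace is at most $2r\eta$. This case occurs in at most $r$ generations.
\end{itemize}
Run $G=\lceil2D_0\alpha\rceil$ generations. This number does not depend on $d$, so the estimates above hold in all of them with probability tending to one. If the rank is still positive at the end, then $L_\delta\ge G\ge2D_0\alpha$. Otherwise $D(\rho_G)=0$, and summing \eqref{eq:up} gives
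\[
2D_0\le\Big(1+\frac{10\omega}\eta\Big)\frac{L_\delta}{(1-\varphi)\alpha}+2r^2\eta+o(1).
\]
Choose $\eta$ small, then $\omega/\eta$ and $\varphi$ small, and finally $\Theta$ and $\alpha_0$ as in step 1. \qed

\section{Proof of Theorem \ref{th:flow}}\label{app:flow}

\subsection{The differential equation}

By \eqref{eq:FA}, equation \eqref{eq:flow} reads $\dot K=-\cJ(K)^{-1}$, where $\cJ$ is built from $\nu_0$. Where $J(\nu_K)\succeq cI$, we also have $\cJ(K)\succeq cI$. So the vector field is locally Lipschitz, by Lemma \ref{lem:calc}(iv), and the maximal solution exists and is unique.

Lemma \ref{lem:calc}(i) gives $\frac d{ds}\cD(K)=\frac12\tr(\cJ\dot K)=-r/2$. Hence $s_1\le2D_0/r$. The solution is decreasing, so it has a limit at $s_1$. There $J(\nu_K)$ is singular, since otherwise the solution could be continued. For $r=1$ this forces $\cD=0$, so that $s_1=2D_0$.

\subsection{Optimal learners waste nothing}

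Use the notation of Appendix \ref{app:budget} with $m=r$, adding an index $g$. Write $\E_g$ for expectation given the past. Our assumptions imply $\varepsilon\to0$, $t\to\infty$, $t/\alpha\to0$ and $\ba/\alpha\to1$. In what follows, sums run over the generations with $N_g\ge1$, which form an initial segment.

We have $\sum_gl_g\le2D_0$ and $\E\sum_gN_g/\alpha\to2D_0$. So the inequalities $l_g\ge l_g^+$ and \eqref{eq:waste} are asymptotically tight:
\begin{equation}\label{eq:tight}
\E\sum_g(l_g-l_g^+)\to0,\qquad \E\sum_g\tr(J_g\Omega_g)\to0,\qquad \E\sum_g\Big|\E_gl_g^+-\frac{N_g}\alpha\Big|\to0 .
\end{equation}
Also $0\le l_g^+\le2\tr J(\rho_0)/t$, by Lemma \ref{lem:calc}(iii). The martingale $\sum_g(l_g^+-\E_gl_g^+)$ therefore has variance $O(1/t)$. Doob's inequality and \eqref{eq:tight} give \eqref{eq:linear} up to the first generation with $N_g=0$. From then on $N_g$ stays zero and $D(\rho_g)\le r\delta/2$. So \eqref{eq:linear} holds for all $g$.

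\subsection{Convergence of the summary statistic}

Fix $s<s_1$. Choose $c>0$ and a neighborhood $\mathcal U$ of $\{K(u):u\le s\}$ on which $J(\nu_K)\succeq cI$. Let $\tau$ be the minimum of $\lfloor s\alpha\rfloor$ and the exit time of $K_g$ from $\mathcal U$. For $g<\tau$ we have $N_g=r$ once $\delta\le c$, and
\[
K_{g+1}=K_g-K_g^{1/2}\Delta_gK_g^{1/2}.
\]

Apply Lemma \ref{lem:calc} to $\nu_{K_g}$, along the segment from $I-\Delta_g^+$ down to $I-\Delta_g$. By (ii), the corresponding matrix $\cJ$ is at least $cI/2$ on an initial fraction $\min(1,c/4\kappa)$ of this segment, once $t$ is large. By (i), there is then a constant $c'>0$ such that $l_g-l_g^+\ge c'\tr(\Delta_g-\Delta_g^+)$. Moreover $\tr(J_g\Omega_g)\ge c\tr\Omega_g$.

The matrices $\Delta_g-\Delta_g^+$ and $\Omega_g$ are positive semidefinite, so their traces control their norms. By \eqref{eq:tight},
\[
\E\sum_{g<\tau}\big(\|\Delta_g-\Delta_g^+\|+\|\Omega_g\|\big)\to0 .
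\]
In addition, $\|(\ba J_g+tI)^{-1}-(\alpha J_g)^{-1}\|=o(1/\alpha)$ uniformly on $\mathcal U$. Finally, the martingale $\sum_{g<\tau}K_g^{1/2}(\Delta_g^+-\E_g\Delta_g^+)K_g^{1/2}$ has variance at most $(2/t)\,\E\sum_{g<\tau}\tr\Delta_g^+=O(1/t)$. Altogether,
\[
\sup_{g\le\tau}\Big\|K_g-I+\frac1\alpha\sum_{g'<g}\cJ(K_{g'})^{-1}\Big\|\to0\qquad\text{in probability}.
\]
Since $\cJ^{-1}$ is Lipschitz on $\mathcal U$, the discrete Gronwall inequality gives $\sup_{g\le\tau}\|K_g-K(g/\alpha)\|\to0$ in probability. In particular, $\tau=\lfloor s\alpha\rfloor$ with probability tending to one. This proves \eqref{eq:conv}. \qed

\end{document}
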